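# A Degree Threshold for Curvature-based Clustering on the Line Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian, Lubberts and Weber detect overlapping communities by running Ollivier–Ricci flow on the line graph and cutting its heavy edges. We show that this method, with curvature computed exactly, is limited by the ratio $\rho$ between the degree of a mixed node and the degrees of its neighbors. We consider a planted model in which one node is attached evenly to $b\ge2$ otherwise disjoint random communities, each of size $n$ and density $\sqrt{\log n/n}\ll p_{in}\ll1$. The number of iterations is arbitrary but fixed. With the standard parameters, some stopping time and cut-off recover the communities if $1\le\rho<3/2$, and none do if $\rho>3/2$. Tuning the laziness, kernel exponent and step size in every iteration moves the threshold to exactly $2$. In particular, no tuning recovers a full member of two communities. Balancing the measure between the endpoints of each edge removes the threshold. We also prove two obstructions that hold for any number of iterations. One concerns three or more large cliques sharing a node. The other concerns arbitrary graphs, provided that the renormalization factors are bounded.

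## 1 Introduction

A node may belong to several communities even though each of its edges belongs to only one. It is therefore natural to cluster edges, which are the nodes of the *line graph*. Tian, Lubberts and Weber (2023b), abbreviated TLW below, do this with discrete Ricci flow. Two edges of different communities that meet at a mixed node form a *bridge* in the line graph. The flow is meant to lengthen the bridges until a threshold can remove them.

TLW prove that this happens on a family of trees $L_{a,b}$, $a>b$, where the mixed node has degree $b$ and its neighbors have degree $a+1$. They also test the method on block models where mixed and pure nodes have about the same expected degree. In both settings, joining more communities does not make a node better connected than its neighbors. In affiliation models (Yang and Leskovec, 2012) it does: a member of two communities has about twice the degree of a member of one.

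In this paper, we determine how far the method extends in this direction. A random walk on the line graph tends to leave an edge through its endpoint of larger degree. Walks started at two edges of a high-degree node therefore have similar distributions, and the flow draws these edges together regardless of their communities. We find the degree ratio at which this effect prevails.

### 1.1 Overview and Summary of Contributions

All results concern exactly computed Ollivier curvature. The first three are for the planted model with one mixed node (Definition 4.1), with parameters and stopping time independent of $n$.

1. With the standard parameters, recovery has a sharp threshold at $\rho=3/2$ (sec. 4).
2. The best threshold attainable by tuning the parameters is exactly $\rho=2$ (sec. 4). Both lower bounds allow an oracle to choose the cut-off.
3. With a measure modeled on a random walk of Evans and Lambiotte (2009), recovery holds for every $\rho\ge1$ and every stopping time (sec. 4).
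4. In every graph, the unnormalized flow with the standard kernel never raises a weight between two edges at $v$ above its initial value, provided that $d_v\ge\frac52d_u+2$ for all neighbors $u$. The constant cannot be lowered below $2$. A variant covers bounded renormalization (sec. 5.1).
5. On three or more sufficiently large equal cliques sharing a node, the normalized algorithm fails at every iteration and every cut-off (sec. 5.2).

## 2 Clustering on the Line Graph

Let $G$ be a connected simple graph. We write $d_u$ for degrees, $N(u)$ for neighborhoods, and $N[u]=N(u)\cup\{u\}$. The nodes of the line graph $L(G)$ are the edges of $G$, with $e\sim f$ if they share an endpoint. To keep the two graphs apart, we call the edges of $L(G)$ *wedges*.

### 2.1 Curvature-based Clustering Algorithm

Initially, every wedge has weight $1$. Given the current weights, let $d$ be the path distance on $L(G)$. For $\alpha\in[0,1)$ and $p\ge0$, put $\varphi(x)=\exp(-x^p)$ and

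$$m_e=\alpha\delta_e+(1-\alpha)\mu_e,\qquad \mu_e(g)\propto\varphi(d(e,g))\quad(g\sim e),$$

where $\mu_e$ is a probability measure. The curvature of a wedge is $\kappa(e,f)=1-W_1(m_e,m_f)/d(e,f)$ (Ollivier, 2009). An iteration with step size $\nu\in(0,1]$ computes

$$\tilde w(e,f)=(1-\nu\kappa(e,f))\,d(e,f)=(1-\nu)\,d(e,f)+\nu\,W_1(m_e,m_f).$$

It then gives each wedge the weight $\lambda_t\tilde d(e,f)$, where $\tilde d$ is the path distance of $\tilde w$. In the *normalized* flow, the factor $\lambda_t$ makes the mean weight $1$. In the *unnormalized* flow, $\lambda_t=1$. TLW use the former in their algorithm and the latter in their theorem.

A *schedule* is a sequence $(\alpha_t,p_t,\nu_t)_{t\ge0}$. The *standard schedule*, analyzed by TLW, is constantly $(0,1,1)$.

After $T$ iterations, all wedges heavier than a cut-off are deleted. The remaining components are the edge clusters, and a node is labeled by the fractions of its edges in each cluster. TLW choose among cut-offs of value at least $1$ by modularity. Unless stated otherwise, we allow every cut-off.

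We will use that $W_1(m,m')$ is a norm of $m-m'$. In particular, it is subadditive and common mass cancels.

### 2.2 Communities Sharing a Node

Suppose that $G$ is a union of $b\ge2$ connected communities that share a node $v$ and are otherwise disjoint. The edges at $v$ are *spokes*. All other edges and nodes are *pure*. There are five types of wedges; the last column is used from sec. 4.2 on.

| Type | Pair of edges | Weight |
|---|---|---|
| bulk | two pure edges | $1$ |
| bridge | spokes of different communities | $c$ |
| inner | spokes of the same community | $s$ |
| open attachment | $vu,\ ux$ with $x\notin N[v]$ | $y$ |
| closed attachment | $vu,\ ux$ with $x\in N(v)$ | $z$ |

**Definition 2.1.** The communities are *recovered* at time $T$ if, for some cut-off, the clusters are their edge sets. The node $v$ is *missed* at time $T$ if, for every cut-off, either all spokes lie in one cluster, or no spoke shares a cluster with a pure edge.

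A missed node is thus either declared pure, or assigned only to clusters made of its own edges.

**Lemma 2.2.** *If no bridge is heavier than any attachment, then $v$ is missed.*

*Proof.* A cut-off that keeps an attachment keeps all bridges, and these connect all spokes. A cut-off that keeps no attachment separates the spokes from the pure edges. ∎

## 3 Related Work

**Ricci flow and clustering.** Ni et al. (2019) applied Ollivier–Ricci flow to community detection and analyzed it on cliques joined by bridges. The line graph method is due to Tian et al. (2023a, 2023b). As in their proof for $L_{a,b}$, we follow a few types of weights and match transport plans with dual bounds. To our knowledge, no threshold or lower bound in terms of degrees was previously proved for this method.

**Random graphs.** Bhattacharya and Mukherjee (2015) compute curvature in random graphs through matchings between neighborhoods, an idea that we also use. Kotharkar (2026) tracks finitely many rounds of curvature reweighting in the single-membership block model by a deterministic recursion. There, transport costs stay in the unweighted metric. Here, both the metric and the measures evolve.

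**Link communities.** Edge clustering for overlapping communities goes back to Evans and Lambiotte (2009) and Ahn et al. (2010). Evans and Lambiotte observed that modularity on the unweighted line graph favors clusters centered at hubs, and proposed the *link-node-link* walk as a remedy. The qualitative hub effect and the idea behind our balanced measure are theirs.

## 4 Ricci Flow in a Planted Model

### 4.1 Model and Thresholds

**Definition 4.1 (Planted model).** Fix $b\ge2$ and $\rho\ge1$, and take disjoint sets $V_1,\dots,V_b$ of size $n$ and a further node $v$. Independently, join two nodes of the same $V_i$ with probability $p_{in}$, and join $v$ to each other node with probability $\rho p_{in}/b$. There are no other edges. We assume that

$$p_{in}\to0,\qquad np_{in}^2/\log n\to\infty.$$

Pure nodes have degree about $\Delta:=np_{in}$, and $v$ has degree about $\rho\Delta$. For $\rho=1$, this is the mixed-membership block model with $p_{out}=0$ and one evenly mixed node. For $\rho=b$, the node $v$ is an ordinary member of every community.

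The *balanced flow* is obtained by changing $\mu_e$ as follows. Each endpoint of $e$ receives mass $\frac12$, which it distributes over its other edges $g$ in proportion to $\varphi(d(e,g))$.

**Theorem 4.2 (Degree thresholds).** *Consider the normalized or unnormalized flow in the planted model, with schedule and time $T\ge1$ independent of $n$. Each conclusion below holds with probability tending to $1$.*

1. *(Standard schedule.) If $\rho<3/2$, the communities are recovered at time $1$. If $\rho>3/2$, then for every $T$ the node $v$ is missed at time $T$.*
2. *(Arbitrary schedules.) If $\rho<2$, there are a schedule and a time at which the communities are recovered. If $\rho\ge2$, then for every schedule and every $T$ the node $v$ is missed at time $T$.*
3. *(Balanced flow.) For every $\rho\ge1$, every schedule and every $T$, each bridge is heavier than each non-bridge. Hence the communities are recovered.*

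### 4.2 Evolution of the Weights

A *state* $(c,s,y,z)$ assigns weights to wedges as in sec. 2.2. It is *admissible* if

$$0<s\le\min\{1,c\},\qquad y\ge1,\qquad y-\tfrac12\le z\le y.$$

In the limit, the measure $\mu_e$ of a spoke puts mass $q$ on pure edges, $\gamma$ on the spokes of its own community, and $\beta$ on the spokes of each other community. These masses are determined by $q+\gamma+(b-1)\beta=1$ and

$$q:\gamma:\beta=\varphi(y):\tfrac\rho b\varphi(s):\tfrac\rho b\varphi(c).$$

For the balanced flow, the proportions are instead $q=\frac12$ and $\gamma:\beta=\varphi(s):\varphi(c)$. In both cases $\xi:=\gamma-\beta\ge0$. Define $F(c,s,y,z)=(c',s',y',z')$ by

$$\begin{aligned}
c'&=q(2y+c)+\xi c, & y'&=(1-q)y+(b-1)\beta c+\tfrac12+(\gamma-\tfrac12)_+\,s,\\
s'&=2q, & z'&=(1-q)y+(b-1)\beta c+\gamma s.
\end{aligned}\tag{4.1}$$

If the state is admissible and $q\le\frac12$, then its image is admissible. Indeed, $0<s'\le1$ and $s'\le2qy\le c'$. Moreover, $y'\ge y/2+\frac12\ge1$ and $y'-z'=\frac12-s\min\{\gamma,\frac12\}\in[0,\frac12]$. Convex combinations of admissible states are also admissible.

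**Proposition 4.3.** *Let $\mathbf x_0=(1,1,1,1)$ and*

$$\mathbf x_{t+1}=(1-\epsilon_t)\mathbf x_t+\epsilon_tF(\mathbf x_t),\qquad\epsilon_t=\nu_t(1-\alpha_t),$$

*where $F$ uses the exponent $p_t$. Suppose that $q\le\frac12$ in each of the first $T$ steps. Then, with probability tending to $1$, every wedge has at time $T$ the weight assigned by $\mathbf x_T$, up to a uniform error $o(1)$.*

The proof is given in Appendix A. It identifies the metric of an admissible state and solves the transport problem for each type of wedge.

### 4.3 Proof of Theorem 4.2

With probability tending to $1$, each $G[V_i]$ is connected and every spoke has a closed attachment (Lemma A.1). The bulk wedges and closed attachments then connect each community. By Proposition 4.3 and Lemma 2.2,

- the communities are recovered if $c_T>\max\{1,z_T\}$;
- the node $v$ is missed if $c_T<z_T$.

Put $\eta=b\beta$, so that $q+\eta+\xi=1$, and let

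$$\Gamma=(\eta-2q)(y+c/2)+\xi(y-c).$$

Since $b\ge2$ and $c\ge s$, we have $(b-1)\beta\ge\eta/2$ and $(b-1)\beta c+\gamma s\ge\eta(c+s)/2$. Therefore (4.1) gives

$$z'-c'\ge\Gamma+\eta s/2,\qquad y'-c'\ge\Gamma+\tfrac12.\tag{4.2}$$

For the original measure, $\eta/q=\rho\varphi(c)/\varphi(y)$. In particular, $y\ge c$ implies $\eta\ge\rho q$, and hence $q\le\frac12$.

**Failure for $\rho\ge2$.** Suppose that $z_t\ge c_t$, as is true for $t=0$. Then $y_t\ge c_t$, so $\eta\ge2q$ and $\Gamma\ge0$. By (4.2), $z'>c'$. Since $\epsilon_t>0$, it follows that $z_{t+1}>c_{t+1}$.

**Recovery for $\rho<3/2$.** Put $q_0=1/(1+\rho)\le\frac12$. One standard iteration gives

$$c_1=3q_0,\qquad s_1=2q_0,\qquad z_1=2-2q_0\ge1,\qquad y_1\ge2-\tfrac32q_0.\tag{4.3}$$

If $\rho<3/2$, then $q_0>2/5$, so $c_1>z_1$.

**Failure of the standard schedule for $3/2<\rho<2$.** Now $\frac13<q_0<\frac25$. By (4.3),

$$c_1<\tfrac65<z_1,\qquad s_1>\tfrac23,\qquad y_1-c_1>\tfrac15.$$

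Whenever $y-c\ge\frac13$, we have $\eta/q=\rho\exp(y-c)>\frac32\cdot\frac43=2$. Then $\Gamma\ge0$, so $z'>c'$ and $y'-c'\ge\frac12$. By induction, it suffices to prove that $z_2>c_2$ and $y_2-c_2\ge\frac13$.

Consider the masses in the state $\mathbf x_1$. If $\eta\ge2q$, both claims follow from (4.2). Otherwise $\eta<\frac23$ and $y_1-c_1<\frac13$, so $y_1+c_1/2<\frac13+\frac95<\frac94$. We also have $\eta/q>\frac32\cdot\frac65$, so $2q-\eta<\eta/9$. Hence $\Gamma>-\eta/4$, and

$$z_2-c_2>-\frac\eta4+\frac\eta3>0,\qquad y_2-c_2>\frac12-\frac16=\frac13.$$

**Recovery by tuning for $3/2\le\rho<2$.** After one standard iteration, $s_1<1<c_1\le\frac65<y_1$. Next take $k$ iterations with parameters $(0,p,1)$. For fixed $k$ and $p\to\infty$, induction on these iterations shows that $\varphi(s)\to1$ and $\varphi(c),\varphi(y)\to0$. Thus $q,\beta\to0$ and $\xi\to1$. In this limit, each iteration sets $s$ to $0$, preserves $c$, and increases $y$ by at least $\frac12$. For a sufficiently large finite $p$, we therefore reach $c\le2$ and $y\ge k/2$, with $q\le\frac12$ throughout.

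Finish with one iteration with parameters $(0,0,1)$. Here $q=q_0\in(\frac13,\frac12)$, so

$$c'-y'\ge2q_0y-\big((1-q_0)y+c+1\big)\ge(3q_0-1)k/2-3.$$

For large $k$, this gives $c'>y'\ge\max\{1,z'\}$.

**The balanced flow.** Here $q=\frac12$ and $(b-1)\beta=\frac12-\gamma$, so

$$c'-y'=(y-1)/2+(\gamma+\xi)c>0.$$

Since $c_0=y_0$, we obtain $c_t>y_t\ge\max\{1,s_t,z_t\}$ for all $t\ge1$. ∎

**Remark 4.4.** The constant $3/2$ can also be read off TLW's first-iteration formulas for $L_{a,b}$. For $b\ge3$, bridges outweigh attachments exactly when $a(3a-1)>(2a-1)(b-1)$, that is, for $b/a$ below about $3/2$. Theorem 4.2 shows that, in the planted model, further standard iterations do not improve on the first, whereas tuned iterations do.

## 5 Lower Bounds for Any Number of Iterations

### 5.1 Arbitrary Graphs

Let $v$ be any node of any graph. For $U\subseteq N(v)$ with $|U|\ge3$, put

$$S=\{vu:u\in U\},\qquad\rho(U)=\frac{|U|-2}{\max_{u\in U}\,(d_u+d_v-|U|)}.$$

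For $U=N(v)$, this ratio is $(d_v-2)/\max_{u\sim v}d_u$. Smaller sets $U$ allow $v$ to have some neighbors of high degree.

**Theorem 5.1.**

1. *If $\rho(U)\ge5/2$, and $p_t=1$ and $\lambda_t\le1$ for all $t$, then all wedges within $S$ have weight at most $1$ at all times.*
2. *Consider the standard schedule, and suppose that $\lambda_t\le\Lambda$ for $t<T$, where $\Lambda\ge1$. If $\rho(U)\ge12\Lambda^2$, then all wedges within $S$ have weight at most $1/(2\Lambda)$ at times $1,\dots,T$.*

*In either case, no cut-off of value at least $1$ splits $S$. If $U=N(v)$, every such cut-off declares $v$ pure.*

*Proof.* Suppose that all distances within $S$ are at most $M\le1$. We make no assumption on the other weights. Fix distinct $e,f\in S$, and put $I=S\setminus\{e,f\}$, $K=|I|$ and $\rho=\rho(U)$. Each of $e,f$ has at most $K/\rho$ neighbors outside $I$.

Write $\tau=\exp(1)$ and $\psi(a)=a(1-\log a)$, with $\psi(0)=0$. For $g\sim e$, let $a_g=\exp(1-d(e,g))$, so that $\psi(a_g)=d(e,g)\,a_g$. Define

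$$Z_e=\frac1K\sum_{g\sim e}a_g,\qquad X_e=\frac1K\sum_{g\sim e,\ g\notin I}\psi(a_g),$$

and define $Z_f,X_f$ likewise. We have $a_g\in[1,\tau]$ on $I$, and $\psi\le1$. Hence $Z_e,Z_f\ge1$ and $X_e,X_f\le1/\rho$.

Let $\omega=\sum_{g\in I}\min\{\mu_e(g),\mu_f(g)\}$. Move the mass of $\mu_e$ outside $I$ to $e$, and that of $\mu_f$ outside $I$ to $f$. The resulting measures live on $S$ and share mass $\omega$. Thus

$$W_1(\mu_e,\mu_f)\le X_e/Z_e+X_f/Z_f+M(1-\omega).\tag{5.1}$$

**Part 1.** Take $M=1$. It suffices to show that $W_1(\mu_e,\mu_f)\le1$. Laziness and the step size average this bound with $d(e,f)\le1$. Neither passing to path distances nor multiplying by $\lambda_t$ increases a weight.

Define $\theta\in[0,1]$ and $o_e\in[0,\tau]$ by

$$\frac1K\sum_{g\in I}a_g=1+(\tau-1)\theta=:J,\qquad Z_e=J+\tfrac25o_e,$$

and define $o_f$ likewise. On $(0,\tau]$ we have $\psi''\le-1/\tau$, and $\psi$ has its maximum at $1$. Since at most $2K/5$ terms contribute to $X_e$, Jensen's inequality gives

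$$X_e\le\tfrac25\psi(o_e)\le\tfrac25\Big(1-\frac{(o_e-1)^2}{2\tau}\Big),\tag{5.2}$$

and similarly for $f$.

Assume without loss of generality that $R:=Z_e/Z_f\ge1$. Concavity of $a\mapsto\min\{a,R\}$ on $[1,\tau]$ yields

$$Z_e\,\omega\ge\frac1K\sum_{g\in I}\min\{a_g,R\}\ge1+\theta(\min\{\tau,R\}-1).$$

By (5.1), it remains to prove

$$X_e+RX_f\le1+\theta(\min\{\tau,R\}-1).\tag{5.3}$$

*Case $R>\tau$.* The right side is $J$. Since $R\le Z_e\le J+2\tau/5$, we have $J>3\tau/5$. The left side is at most $\frac25(1+J+2\tau/5)$. This is less than $J$, because $3J>9\tau/5>2+4\tau/5$.

*Case $R\le\tau$.* Now (5.3) reads

$$(R-1)(X_f-\theta)\le1-X_e-X_f.$$

Put $\delta=o_e-o_f$. By (5.2), the right side is at least $\frac15+\delta^2/(10\tau)$. If $\theta\ge\frac25$, the left side is nonpositive. Otherwise, we use $R-1\le Z_e-Z_f\le(\tau-1)\theta+\frac25\delta$ and the AM–GM inequality to bound the left side by

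$$\big((\tau-1)\theta+\tfrac25\delta\big)\big(\tfrac25-\theta\big)\le\frac{(\tau-1+\delta)^2}{25(\tau-1)}.$$

The difference of the two bounds, multiplied by $25$, is

$$6-\tau-2\delta+\Big(\frac5{2\tau}-\frac1{\tau-1}\Big)\delta^2\ \ge\ 3-2\delta+\frac{\delta^2}3=\frac{(\delta-3)^2}3\ge0.$$

Here we used that the coefficient of $\delta^2$ is $0.337\ldots$ This proves (5.3).

**Part 2.** We have $Z_e,Z_f\le\tau(1+1/\rho)$, so $\omega\ge\exp(-M)/(1+1/\rho)\ge1-M-1/\rho$. Hence (5.1) is at most $M^2+3/\rho$. In the first iteration all $a_g$ equal $1$, so $\omega\ge1-1/\rho$ and (5.1) is at most $3/\rho$.

Put $M_*=1/(2\Lambda)$, and note that $3/\rho\le M_*^2$. By induction, each iteration produces weights at most $2\Lambda M_*^2=M_*$ within $S$. ∎

**Remark 5.2.** The constant $5/2$ cannot be replaced by any constant below $2$. In the planted model, $\rho(N(v))\to\rho$. By (4.3), the first iteration gives bridges the limiting weight $3/(1+\rho)$, which exceeds $1$ when $\rho<2$.

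### 5.2 Cliques Sharing a Node

For cliques, no assumption on the renormalization is needed.

**Theorem 5.3.** *Let $b\ge3$, $p\ge0$ and $a\ge4+(b+1)\exp(2^p)$. Let $G$ consist of $b$ copies of $K_{a+1}$ sharing a node $v$. Under the normalized flow, with any schedule satisfying $p_t\le p$, the node $v$ is missed at every time.*

*Proof.* By symmetry, there are four weights at any time: $c$, $s$, $z$, and the bulk weight, which we now call $\ell$. We show that the inequalities $c,s\le z$ are preserved. They hold initially, and Lemma 2.2 then gives the claim.

Weights are distances, so $\ell\le2z$. There are $ab\binom{a-1}2$ bulk wedges and $ab(a-1)+\binom{ab}2$ others. Since $a\ge b+5$, at least half of all wedges are bulk. The mean weight is $1$, so $\ell\le2$.

For a spoke $e$, let $A,B,C$ be the masses that $\mu_e$ gives to one spoke of another clique, one adjacent pure edge, and one other spoke of its own clique, respectively. The hypothesis $c,s\le z$ gives $A,C\ge B$. For a pure edge $f$, let $P$ be the mass that $\mu_f$ gives to each of its two adjacent spokes. Then

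$$B\ge\frac{\varphi(z)}{(b+1)a},\qquad2P\le\frac{\varphi(z)\exp(2^p)}{a-2}.$$

Since $(a-2)^2\ge a(a-4)$, the assumption on $a$ implies $2P\le(a-2)B$.

Let $W_z,W_s,W_c$ denote $W_1(\mu_e,\mu_f)$ for an attachment, an inner wedge and a bridge.

*Attachments.* Let $e$ be the spoke and $f$ the pure edge. Let $h$ equal $c+z$ on the pure edges of their clique, $c$ on its spokes, and $0$ elsewhere. This function is $1$-Lipschitz, so

$$\begin{aligned}W_z&\ge(b-1)aA\,c+\big((b-1)aA+(a-1)C-2P\big)z\\&\ge2aA\,c+\big(2aB+(a-1)C-2P\big)z=:H.\end{aligned}$$

*Inner wedges.* For $e=vu$ and $f=vu'$, move the mass at $ux$ to $u'x$ for each pure $x\ne u,u'$, and the mass at $f$ to $e$. This gives

$$W_s\le(a-2)B\ell+Cs\le(2aB+C)z\le H.$$

*Bridges.* Move the pure mass through $e$ and $f$, and correct the masses on the spokes along bridges. Since $|C-A|\le C+A-2B$,

$$\begin{aligned}W_c&\le(a-1)B(2z+c)+(a-1)|C-A|\,c+Ac\\&\le2(a-1)Bz+\big((a-1)(C-B)+aA\big)c.\end{aligned}$$

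Therefore

$$H-W_c\ge\big(2B+(a-1)C-2P\big)z+\big(aA-(a-1)(C-B)\big)c.$$

The coefficient of $z$ is nonnegative and $z\ge c$. The right side is thus at least $(aA+(a+1)B-2P)c\ge0$.

Since $h(f)-h(e)=z$, the lazy transport cost of an attachment is at least $\alpha z+(1-\alpha)H$. By subadditivity, the lazy costs of bridges and inner wedges are at most this value. The step size preserves these inequalities. Passing to path distances cannot increase $c$ or $s$. It leaves $z$ unchanged, because every path from a spoke to a pure edge contains an attachment. Finally, rescaling preserves the order. ∎

## 6 Discussion

In the planted model, Ricci flow on the line graph tolerates degree ratios below $3/2$ with the standard parameters, and below $2$ after tuning. Both values are sharp. The obstruction comes from the neighborhood measure: it disappears on the same line graph once the two endpoints of an edge receive equal mass.

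Several cases remain open. We have not decided the critical case $\rho=3/2$ for the standard schedule. The optimal constant in Theorem 5.1(1) lies in $[2,5/2]$. Our sharp thresholds concern one evenly attached mixed node and a fixed number of iterations. The positive results show that a correct cut-off exists, but we have not analyzed whether modularity selects it. Forman curvature and TLW's combinatorial approximation of Ollivier curvature are not covered.

## Appendix A: Proof of Proposition 4.3

### A.1 Properties of the Random Graph

**Lemma A.1.** *With probability tending to $1$, the following hold uniformly.*

1. *Pure nodes have degree $(1+o(1))\Delta$, and $v$ has $(1+o(1))\rho\Delta/b$ neighbors in each $V_i$.*
2. *Any two distinct nodes of $V_i\cup\{v\}$ have at least one, and at most $o(\Delta)$, common neighbors in $V_i$.*
3. *Any two disjoint subsets of $V_i$ of size $k=\lceil3\log n/p_{in}\rceil=o(\Delta)$ are joined by an edge.*

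*Proof.* The counts in (1) and (2) are binomial, with means of order $\Delta$ and $np_{in}^2=o(\Delta)$. Both means are much larger than $\log n$, so Chernoff's inequality and a union bound apply. Statement (3) fails with probability at most $b\,n^{2k}\exp(-p_{in}k^2)\le b\,n^{-k}$. ∎

From now on, we fix graphs with these properties.

### A.2 The Metric of an Admissible State

Let $D$ be the path distance for the weights of an admissible state. Recall that $z\ge\frac12$ and $z\le y\le z+\frac12$. The *rank* of a pure edge is its number of endpoints in $N(v)$. Put $\ell_2=z$, $\ell_1=y$ and $\ell_0=y+1$.

**Lemma A.2.** *Every wedge is a shortest path between its ends. Moreover, let $g=vu'$ be a spoke and $h$ a pure edge of rank $j$.*

1. *We have $D(g,h)\ge\ell_j$. If $g,h$ lie in different communities, then $D(g,h)\ge c+\ell_j$.*
2. *Suppose that $j\ge1$, and that $u'$ is neither equal nor adjacent to any endpoint of $h$ in $N(v)$. Then $D(g,h)\ge s+\ell_j$.*

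*Proof.* A path between distinct spokes contains a bridge, an inner wedge, or two attachments. Its length is therefore at least $s$. A path between different communities contains a bridge.

Consider a path from $g$ to $h$, and let $g'$ be its last spoke. After $g'$, it enters a pure edge $h'$ of rank $1$ at cost $y$, or of rank $2$ at cost $z$. Each further step costs $1$ and changes the rank by at most one. This part of the path has length at least $\ell_j$, which proves (1). It also proves (2) when $g'\ne g$.

Suppose that $g'=g$ in (2). Then $u'\in h'$, so $h'\ne h$. If $h'$ has rank $1$, the length is at least $y+1$. If $h'$ has rank $2$, it shares no endpoint with $h$, and the length is at least $z+2$. Both values are at least $s+\ell_j$.

These bounds prove the first assertion for all wedges other than bulk wedges. A detour around a bulk wedge has first and last steps of length at least $\frac12$ each. ∎

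### A.3 Transport Costs

Let $\sigma_x$ be the uniform measure on the pure edges at a pure node $x$. Let $\chi_i$ be the uniform measure on the spokes of community $i$. Write $\approx$ for equality up to $o(1)$ in total variation. By Lemma A.1(1) and (2), for a pure edge $ux$ and a spoke $vu$ with $u\in V_i$,

$$\mu_{ux}\approx\tfrac12\sigma_u+\tfrac12\sigma_x,\qquad\mu_{vu}\approx q\sigma_u+\gamma\chi_i+\beta\sum_{j\ne i}\chi_j.\tag{A.1}$$

This holds for both the original and the balanced measure.

In each transport problem below, the supports have bounded diameter. Changing $o(1)$ mass therefore changes the cost by $o(1)$. Each restriction of a support discards $o(1)$ mass, by Lemma A.1(2). We call edges carrying positive mass *sources*, and those carrying negative mass *sinks*.

Assume that $q\le\frac12$. We claim that a wedge $\{e,f\}$ of weight $w$ satisfies

$$W_1(m_e,m_f)=\alpha w+(1-\alpha)w'+o(1),\tag{A.2}$$

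where $w'$ is given by (4.1), and $w'=1$ for bulk wedges.

**Bulk and inner wedges.** Let $e=ux$ and $f=ux'$ with $x,x'\in V_i$, where $u=v$ is allowed. Put $\zeta=\frac12$ in the bulk case and $\zeta=q$ in the inner case. Then

$$m_e-m_f\approx\alpha(\delta_e-\delta_f)+(1-\alpha)\zeta(\sigma_x-\sigma_{x'}).$$

Restrict $\sigma_x$ to edges $xr$ with $r\notin N[x']\cup N[v]$. Restrict $\sigma_{x'}$ to edges $x'r'$ with $r'\notin N[x]\cup N[v]$. These edges have rank at most $1$, so all wedges at them have weight at least $1$. All wedges at $e$ or $f$ have weight at least $w/2$.

Give $e,f$ the value $w/2$, and the other sources and sinks the value $1$. Apart from the pair $(e,f)$, no source is equal or adjacent to a sink. Every source–sink distance is therefore at least the sum of the two values. This gives the lower bound $\alpha w+2\zeta(1-\alpha)$.

For the upper bound, send the mass at $e$ to $f$. By Lemma A.1(3), a maximal matching in $G$ between the nodes $r$ and the nodes $r'$ covers all but $o(\Delta)$ of them. For each matched pair, use the path $xr,\ rr',\ x'r'$, which has length $2$.

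**Bridges.** Let $e=vu$ and $f=vu'$ with $u\in V_i$, $u'\in V_j$ and $i\ne j$. Then

$$m_e-m_f\approx\alpha(\delta_e-\delta_f)+(1-\alpha)\big[q(\sigma_u-\sigma_{u'})+\xi(\chi_i-\chi_j)\big].$$

Restrict $\sigma_u,\sigma_{u'}$ to edges of rank $1$. Give these edges the value $y+c/2$, and give spokes the value $c/2$. Every source–sink path contains a bridge. By Lemma A.2(1), its length is at least the sum of the two values, and the direct path attains this sum. The cost is thus $\alpha c+(1-\alpha)\big(q(2y+c)+\xi c\big)$.

**Attachments.** Let $e=vu$ and $f=ux$ with $u,x\in V_i$. Then

$$m_e-m_f\approx\alpha(\delta_e-\delta_f)+(1-\alpha)\Big[\gamma\chi_i+\beta\sum_{j\ne i}\chi_j-(\tfrac12-q)\sigma_u-\tfrac12\sigma_x\Big].$$

Since $q\le\frac12$, all sources are spokes and all sinks are pure. Restrict $\chi_i$ to spokes $vu'$ with $u'\notin N[u]\cup N[x]$. Restrict $\sigma_u,\sigma_x$ to edges whose other endpoint lies outside $N[v]$. Lemma A.2 gives the following lower bounds on distances.

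| Source | to $\sigma_u$ | to $f$ (closed) | to $\sigma_x$ (closed) | to $f$ (open) | to $\sigma_x$ (open) |
|---|---|---|---|---|---|
| $e$ | $y$ | $z$ | $y$ | $y$ | $y+1$ |
| $\chi_i$ | $s+y$ | $s+z$ | $s+y$ | $s+y$ | $y+1$ |
| $\chi_j,\ j\ne i$ | $c+y$ | $c+z$ | $c+y$ | $c+y$ | $c+y+1$ |

*Closed case.* Each entry is the sum of a source term and a sink term. Hence every plan costs at least $\alpha z+(1-\alpha)z'$. We attain this by sending the mass at $e$ to $f$, and routing all other mass through $vu$ or $vx$.

*Open case.* The only saving is that mass sent from $\chi_i$ to $\sigma_x$ avoids the term $s$. At least $(1-\alpha)(\gamma-\frac12)_+$ of the mass on $\chi_i$ must go elsewhere. Hence every plan costs at least $\alpha y+(1-\alpha)y'$.

To attain this bound, send the mass at $e$ to $f$. Then send mass greedily from $\chi_i$ to $\sigma_x$ along the paths $vu',\ u'r,\ xr$ with $u'\sim r$, which have length $y+1$. When this stops, no edge of $G$ joins a node $u'$ with remaining supply to a node $r$ with remaining demand. By Lemma A.1(3), one of these two sets has size $o(\Delta)$. So $(1-\alpha)\min\{\gamma,\frac12\}-o(1)$ mass has been sent. Route the rest through $e$, and also through $f$ if its destination is in $\sigma_x$. Up to $o(1)$, this realizes the bound.

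This proves (A.2) in all cases.

### A.4 Induction

Suppose that the weights at time $t$ are those of $\mathbf x_t$, up to a uniform error $o(1)$. This holds for $t=0$. The limiting weights are positive constants, so all distances equal $(1+o(1))D$. Since $\varphi$ is positive and continuous, (A.1) and (A.2) hold for the actual measures and metric.

A wedge of limiting weight $w$ is therefore updated to

$$(1-\nu_t)w+\nu_t\big(\alpha_tw+(1-\alpha_t)w'\big)+o(1)=(1-\epsilon_t)w+\epsilon_tw'+o(1).$$

The state $\mathbf x_{t+1}$ is admissible. By Lemma A.2, passing to path distances changes these weights by $o(1)$. There are $\Theta(n\Delta^2)$ bulk wedges, each of weight $1+o(1)$, and only $O(\Delta^2)$ other wedges, each of bounded weight. Hence $\lambda_t=1+o(1)$, which completes the induction. ∎
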